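\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,total={7in,9in}]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Hs}{\mathcal H}

\title{Speed Restart Cycles as Inexact Newton Steps:\\ Accelerated Asymptotic Rates for Convex $\mathcal C^2$ Functions under a Polyak-\L{}ojasiewicz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the speed restart scheme for the system $\ddot x+\alpha\dot x+\beta\nabla^2f(x)\dot x+\gamma\nabla f(x)=0$, with $\alpha,\gamma>0$ and $\beta\ge0$. The function $f$ is convex and of class $\mathcal C^2$, has an $L$-Lipschitz gradient, and satisfies a Polyak-\L{}ojasiewicz inequality with constant $\mu$. We prove that the optimality gap is $O(e^{-Kt})$, where $K=\frac1{10}\min\{\sqrt{\gamma\mu},\gamma\mu/(\alpha+\beta\mu)\}$ and the prefactor depends on $f$, the coefficients and the initial gap. This exponent does not involve $L$, and no restarting policy improves it on the whole class by more than a universal factor. If the Hessian is Lipschitz, every cycle satisfies an estimate of inexact Newton type, with constants that do not depend on the conditioning. This gives an explicit bound for the transient when $\alpha\le\sqrt{\gamma\mu}$ and $\beta\le\sqrt{\gamma/L}$. On the same class, a version of Nesterov's method with speed restart needs $O(\sqrt{L/\mu}\,\ln(1/\varepsilon))$ gradient evaluations, plus a number independent of $\varepsilon$, which we bound when the Hessian is H\"older continuous.

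\medskip
\noindent\textbf{Keywords:} Convex optimization; speed restart; Hessian-driven damping; acceleration.

\noindent\textbf{MSC2020:} 37N40 $\cdot$ 90C25 $\cdot$ 65K10.
\end{abstract}

\section{Introduction}

Consider a convex function $f$ with $L$-Lipschitz gradient and growth parameter $\mu$, and write $\kappa=L/\mu$. Inertia, introduced by Polyak \cite{Polyak} and Nesterov \cite{N83}, reduces the number of iterations per digit of accuracy from order $\kappa$ to order $\sqrt\kappa$, provided the friction is tuned to $\mu$. A continuous-time model for these methods is the {\it Weighted Inertial Newton-like} system
\begin{equation}\tag{WIN}\label{WIN}
\ddot x(t)+\alpha\dot x(t)+\beta\nabla^2f(x(t))\dot x(t)+\gamma\nabla f(x(t))=0,
\end{equation}
which goes back to \cite{AABR}. In this model, acceleration means that $f(x(t))-\min f$ decays with an exponent of order $\sqrt{\gamma\mu}$, whatever the value of $L$.

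When the friction is too weak, the trajectories oscillate and this rate is lost. The {\it speed restart} of Su, Boyd and Cand\`es \cite{SBC} resets the velocity to zero as soon as the speed stops growing, and uses neither $\mu$ nor function values. Linear convergence was proved in \cite{SBC} for a vanishing viscosity, in \cite{MP} with Hessian-driven damping added, and by Guo, Maul\'en and Peypouquet \cite{GMP} for \eqref{WIN}. In each case, the guaranteed exponent tends to zero as $L$ grows. These results therefore leave open whether the scheme accelerates.

\subsubsection*{A quadratic case study}

One of the experiments in \cite{GMP} concerns a quadratic function with $\mu=1$ and $L=100$, and the coefficients $\alpha=3$, $\beta=6$, $\gamma\approx909$. The measured exponent is $59.72$, which is close to $2\sqrt{\gamma\mu}$, whereas the exponent that the estimates of \cite{GMP} guarantee is below $10^{-6}$.

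The gap comes from following the function values, which may barely change during a cycle. The gradient behaves differently. Take $f(x)=\frac12\inner{Ax}{x}$, $\alpha=\beta=0$ and $\gamma=1$, and start at rest from $z$. Then
\[
\|\nabla f(x)\|^2+\inner{A\dot x}{\dot x}=\|\nabla f(z)\|^2
\qquad\text{and}\qquad
\|\nabla f(x)\|^2-\inner{A\dot x}{\dot x}=\frac12\frac{d^2}{dt^2}\|\dot x\|^2 .
\]
The second quantity is nonpositive when the speed stops growing. Hence every cycle, however short, divides $\|\nabla f\|^2$ by at least two, regardless of the conditioning. We investigate what remains of this property when there is damping and the function is not quadratic.

\subsubsection*{Other restarting strategies}

Optimal or nearly optimal rates can be obtained without knowing $\mu$ by adapting the length of the cycles to the observed progress \cite{AKL}, or by running several copies of a method \cite{RG}. Less is known about the simple local tests. O'Donoghue and Cand\`es \cite{OC} give an approximate analysis of the function and gradient tests on quadratics. Linear convergence results for the gradient test are proved in \cite{BCLS}, while \cite{BCLSun} shows that this test may never be triggered. A family of tests between the speed and function value rules is studied in \cite{MGP}, where the analysis of the corresponding algorithms is left open.

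For the frictionless system, restarts based on the kinetic energy are analyzed in \cite{TPL,SCF}. The second-order condition at the restart time, which is central here, already appears in \cite[Lemma 3.6]{SCF}. There it is combined with $\nabla^2f\preceq LI$, and gives a contraction factor $(1+\mu/L)^{-1}$ per cycle.

\subsubsection*{Our contribution}

We work under the hypotheses of \cite{GMP}: $f$ is convex and $\mathcal C^2$, has a Lipschitz gradient, and satisfies a Polyak-\L{}ojasiewicz inequality.
\begin{enumerate}
\item For all $\alpha,\gamma>0$ and $\beta\ge0$, the restarted trajectories converge with an exponent of order $\min\{\sqrt{\gamma\mu},\gamma\mu/(\alpha+\beta\mu)\}$ (Theorem \ref{T:main}). In particular, the accelerated exponent is recovered however weak the friction is. No restarting policy guarantees a better order on this class (Proposition \ref{P:optimal}).
\item If the Hessian is Lipschitz, each cycle satisfies an estimate of inexact Newton type, at any distance from the solutions (Theorem \ref{T:newton}). For $\alpha\le\sqrt{\gamma\mu}$ and $\beta\le\sqrt{\gamma/L}$, we deduce a nonasymptotic bound (Theorem \ref{T:explicit}).
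\item A version of Nesterov's method with speed restart has complexity $O(\sqrt\kappa\ln(1/\varepsilon))$, up to an additive term which is explicit for H\"older continuous Hessians (Theorem \ref{T:algo}).
\end{enumerate}
The prefactors and additive terms depend on how the Hessian varies. We do not claim accelerated bounds that are uniform over all functions with given $\mu$ and $L$.

Section \ref{S:scheme} presents the scheme and the results in continuous time. The estimations behind them are proved in Section \ref{S:cycle}. Section \ref{S:algo} deals with the algorithm.

\section{The Speed Restart Scheme and its Rate}\label{S:scheme}

In all that follows, $\Hs$ is a real Hilbert space, and $f:\Hs\to\mathbb R$ is a convex function of class $\mathcal C^2$ that has minimizers, with minimum value $f^*$. Its gradient is $L$-Lipschitz, and
\begin{equation}\label{PL}
2\mu(f(z)-f^*)\le\|\nabla f(z)\|^2\qquad\text{for all }z\in\Hs,
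\end{equation}
where $0<\mu\le L$. We write $\kappa=L/\mu$. Two standard consequences (see \cite{BNPS} for the first one) are
\begin{equation}\label{QG}
\frac\mu2\operatorname{dist}(z,\operatorname{argmin}f)^2\le f(z)-f^*,
\qquad \|\nabla f(z)\|^2\le2L(f(z)-f^*).
\end{equation}
The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

Fix $\alpha>0$, $\beta\ge0$ and $\gamma>0$. For $z\notin\operatorname{argmin}f$, let $x_z$ solve \eqref{WIN} with $x_z(0)=z$ and $\dot x_z(0)=0$. This solution is unique and global, since the system is Lipschitz in the variables $(x,\dot x+\beta\nabla f(x))$. The {\it speed restart time} and the end point of the cycle are
\[
T(z)=\inf\Big\{t>0:\frac{d}{dt}\|\dot x_z(t)\|^2\le0\Big\},\qquad z^+=x_z(T(z)).
\]
Set $z_0=z$, $S_0=0$, $z_{i+1}=z_i^+$ and $S_{i+1}=S_i+T(z_i)$. The {\it restarted trajectory} is given by $\mathbf x_z(t)=x_{z_i}(t-S_i)$ for $t\in[S_i,S_{i+1}]$. A trajectory starting at a minimizer is constant.

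By \cite{GMP} (see also Lemma \ref{L:basic}), $f\circ\mathbf x_z$ is nonincreasing, and there are $\tau_*,\tau^*>0$ and $Q\in(0,1)$, independent of $z$, such that
\begin{equation}\label{E:known}
\tau_*\le T(z)\le\tau^*,\qquad f(z^+)-f^*\le Q(f(z)-f^*).
\end{equation}
Define
\begin{equation}\label{E:K}
K=\frac1{10}\min\Big\{\sqrt{\gamma\mu},\ \frac{\gamma\mu}{\alpha+\beta\mu}\Big\}.
\end{equation}
Proposition \ref{P:local} below provides $\Delta_*>0$ such that
\begin{equation}\label{E:local}
\|\nabla f(z^+)\|^2\le e^{-KT(z)}\|\nabla f(z)\|^2\qquad\text{whenever }0<f(z)-f^*\le\Delta_*.
\end{equation}
Our first result follows from these two facts.

\begin{theorem}\label{T:main}
Let $\alpha>0$, $\beta\ge0$ and $\gamma>0$, and let $K$ be given by \eqref{E:K}. For every $\Delta>0$, there is $C_0$, depending on $f,\alpha,\beta,\gamma$ and $\Delta$, such that
\[
f(\mathbf x_z(t))-f^*\le C_0e^{-Kt}(f(z)-f^*)
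\]
for all $t\ge0$ and all $z$ with $f(z)-f^*\le\Delta$.
\end{theorem}

\begin{proof}
Choose an integer $j\ge0$ with $Q^j\Delta\le\Delta_*$. By \eqref{E:known}, inequality \eqref{E:local} applies to $z_i$ for all $i\ge j$. If $i\ge j$ and $t\in[S_i,S_{i+1}]$, then \eqref{PL} and \eqref{QG} give
\[
2\mu\big(f(\mathbf x_z(t))-f^*\big)\le\|\nabla f(z_i)\|^2\le e^{-K(S_i-S_j)}\|\nabla f(z_j)\|^2\le2Le^{-K(S_i-S_j)}(f(z)-f^*).
\]
Since $S_i-S_j\ge t-(j+1)\tau^*$, we can take $C_0=\kappa e^{K(j+1)\tau^*}$. By monotonicity, this constant also works for $t\le S_j$.
\end{proof}

The order of $K$ cannot be improved for any choice of the coefficients, even if the restart times are chosen with full knowledge of the function.

\begin{proposition}\label{P:optimal}
Let $\Hs=L^2(1,2)$, $f(x)=\frac\mu2\int_1^2\lambda\,x(\lambda)^2d\lambda$ and $z\equiv1$. Let $\mathbf x$ start at rest from $z$ and follow \eqref{WIN}, with its velocity reset to zero at an arbitrary locally finite set of times. Then $f(\mathbf x(t))\ge ce^{-CKt}f(z)$ for all $t\ge0$.
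\end{proposition}

The next result describes a cycle that starts anywhere. Neither $\mu$ nor $L$ appears in it.

\begin{theorem}\label{T:newton}
Assume that $\nabla^2f$ is $M$-Lipschitz. Given $z\notin\operatorname{argmin}f$, write $T=T(z)$, $\sigma=\|\dot x_z(T)\|$ and $\rho=\gamma T/(\gamma T+\beta)$. Then
\[
\|\nabla f(z^+)\|\le\Big(1-\frac\rho{200}\Big)\|\nabla f(z)\|+\frac{\rho\,\alpha\sigma}{30\gamma}+M(T\sigma)^2 .
\]
\end{theorem}

For comparison, an inexact Newton step \cite{DES} with forcing term $\vartheta<1$ is a vector $d$ such that $\|\nabla f(z)+\nabla^2f(z)d\|\le\vartheta\|\nabla f(z)\|$. It satisfies $\|\nabla f(z+d)\|\le\vartheta\|\nabla f(z)\|+\frac M2\|d\|^2$. Theorem \ref{T:newton} has the same form, apart from the viscous term, with $T\sigma$ bounding the length of the cycle. It allows us to quantify the transient in Theorem \ref{T:main}.

\begin{theorem}\label{T:explicit}
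Assume that $\nabla^2f$ is $M$-Lipschitz, $0<\alpha\le\sqrt{\gamma\mu}$ and $0\le\beta\le\sqrt{\gamma/L}$. Set $R=\sqrt{2(f(z)-f^*)/\mu}$ and $m=MR/\mu$. For $\varepsilon\in(0,1)$, we have $f(\mathbf x_z(t))-f^*\le\varepsilon(f(z)-f^*)$ as soon as
\[
t\ge\frac{C}{\sqrt{\gamma\mu}}\Big(\ln\frac1\varepsilon+m^{1/4}\Big)+\frac C\alpha\ln^2(2\kappa+m).
\]
\end{theorem}

\section{Evolution of the system during one cycle}\label{S:cycle}

Replacing $f$ by $\gamma f$ and $\beta$ by $\beta/\gamma$, we assume that $\gamma=1$. This multiplies $\mu$, $L$ and $M$ by $\gamma$, and preserves all the statements. Given $z\notin\operatorname{argmin}f$, we write
\[
x=x_z,\quad v=\dot x,\quad g=\nabla f(x),\quad g_0=\nabla f(z),\quad T=T(z),\quad\sigma=\|v(T)\|.
\]

\subsection{Preliminary estimations}

We first reduce the problem to the case of a unique minimizer. In finite dimension, the next lemma also follows from the results of \cite{RB}.

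\begin{lemma}\label{L:affine}
The set $\mathcal S=\operatorname{argmin}f$ is a translate of a closed subspace $V$, and $\nabla f$ takes its values in $V^\perp$. Moreover, $\inner{\nabla^2f(x^*)h}{h}\ge\mu\|h\|^2$ for all $x^*\in\mathcal S$ and $h\in V^\perp$.
\end{lemma}

\begin{proof}
Let $V$ be the closed span of $\mathcal S-\mathcal S$. Since $\nabla f$ vanishes on the convex set $\mathcal S$, the operator $\nabla^2f(x^*)$ vanishes on $V$ for each $x^*\in\mathcal S$. Take $w\in\Hs$, let $x^*$ be its projection onto $\mathcal S$, and set $h=w-x^*$. Then $\operatorname{dist}(x^*+th,\mathcal S)=t\|h\|$ for $t\ge0$, so \eqref{QG} gives $\inner{\nabla^2f(x^*)h}{h}\ge\mu\|h\|^2$.

If $w\in\mathcal S+V$, then $h\in V$, which forces $h=0$. Thus $\mathcal S=\mathcal S+V$. Taking $w=x^*+h$ with $x^*\in\mathcal S$ and $h\in V^\perp$ gives the last assertion. Finally, $f^*\ge f(w)+\inner{\nabla f(w)}{x^*+h-w}$ for all $h\in V$, whence $\nabla f(w)\perp V$.
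\end{proof}

Therefore, $f$ is invariant under translations in $V$, and the trajectories, as well as the iterates in Section \ref{S:algo}, move parallel to $V^\perp$. From now on, we assume without loss of generality that
\[
\operatorname{argmin}f=\{0\},\qquad f^*=0,\qquad\mu I\preceq\nabla^2f(0)\preceq LI.
\]
The following lemma is essentially contained in \cite{GMP}. We include a short proof, since we need the value of $\tau_*$.

\begin{lemma}\label{L:basic}
Let $\tau_*=\frac15(\alpha+\beta L+\sqrt L)^{-1}$. Then $T>\tau_*$, $\|v(\tau_*)\|\ge\frac34\tau_*\|g_0\|$, and \eqref{E:known} holds. Moreover,
\begin{equation}\label{E:energy}
\frac{d}{dt}f(x)\le-\alpha\|v\|^2\quad\text{on }[0,T],\qquad\text{and}\qquad f(z^+)+\frac{\sigma^2}2\le f(z).
\end{equation}
In particular, $z^+$ is not a minimizer.
\end{lemma}

\begin{proof}
Let $a=\max_{[0,\tau_*]}\|\dot v\|$. On $[0,\tau_*]$, we have $\|\dot v+g_0\|\le\big((\alpha+\beta L)\tau_*+L\tau_*^2/2\big)a\le a/5$. Hence $a\le\frac54\|g_0\|$, and both $\dot v(t)$ and $v(t)/t$ lie within $\|g_0\|/4$ of $-g_0$. This proves the first two claims. Next, \eqref{E:energy} follows from
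\[
\frac{d}{dt}f(x)=-\inner{v}{\dot v}-\alpha\|v\|^2-\beta\inner{\nabla^2f(x)v}{v}.
\]
By \eqref{PL}, $\|v\|^2\ge\mu\tau_*^2f(z)$ between $\tau_*$ and $T$. This gives \eqref{E:known} with $\tau^*=\tau_*+(\alpha\mu\tau_*^2)^{-1}$ and $Q=1-\mu\tau_*^2/2$.
\end{proof}

For $\lambda\ge0$, set $D_\lambda=\alpha+\beta\lambda$, and define $u_\lambda$ and $p_\lambda$ by
\[
\ddot u_\lambda+D_\lambda\dot u_\lambda+\lambda u_\lambda=0,\qquad u_\lambda(0)=0,\quad\dot u_\lambda(0)=1,\qquad p_\lambda=\dot u_\lambda+D_\lambda u_\lambda.
\]
We often drop the subscript. Note that $\dot p=-\lambda u$ and $p(0)=1$.

\begin{lemma}\label{L:scalar}
For all $\lambda\ge0$ and $t>0$, we have
\begin{enumerate}
\item[(i)] $1-p(t)^2\ge\lambda u(t)^2\big(1+\frac23Dt\big)$;
\item[(ii)] $|\dot u+\alpha u|\le1$, $\ |u+\beta\dot u|\le t+\beta$, and $(\sqrt\lambda+\beta\lambda)|u+\beta\dot u|\le20+2\beta/t$.
\end{enumerate}
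\end{lemma}

\begin{proof}
Differentiation shows that $p^2+\lambda u^2+2\lambda D\int_0^tu^2=1$. For (i), it is thus enough to prove that $3\int_0^tu^2\ge tu(t)^2$. If $D^2\ge4\lambda$, denote the characteristic roots by $-r_1,-r_2$, with $0\le r_1\le r_2$. Then $u(t)/t=\int_0^1e^{-t(r_1+s(r_2-r_1))}ds$ is positive and nonincreasing, which suffices. Otherwise, $u$ is a sine function multiplied by $e^{-Dt/2}$, and we only need $3\int_0^\theta\sin^2\ge\theta\sin^2\theta$. For $\theta\le3/2$, this holds because $\sin s/s$ decreases. For $\theta\ge3/2$, the integral is at least $\theta/2-1/4\ge\theta/3$.

For (ii), observe that $\dot u^2+\lambda u^2$ is nonincreasing. Hence $|\dot u|\le1$, $\sqrt\lambda|u|\le1$ and $|u|\le t$. Also, $|p|\le1$, so $\beta\lambda|u|\le|p-\dot u|\le2$. The first two bounds follow, since $\dot u+\alpha u$ lies between $\dot u$ and $p$. If $\beta^2\lambda>8$, then $D^2>8\lambda$ and $r_2-r_1\ge D/\sqrt2$, so that
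\[
|\dot u(t)|=\frac{|r_2e^{-r_2t}-r_1e^{-r_1t}|}{r_2-r_1}\le\frac{\sqrt2}{eDt}\le\frac1{\beta\lambda t}.
\]
In all cases, $\beta^2\lambda|\dot u|\le8+\beta/t$. To conclude, use $(\sqrt\lambda+\beta\lambda)|u+\beta\dot u|\le3+(1+2\beta^2\lambda)|\dot u|$.
\end{proof}

These functions describe the system once the Hessian is frozen. Given a bounded self-adjoint operator $A\succeq0$, let $U(t)$, $P(t)$ and $D_A$ be the operators obtained by substituting $A$ for $\lambda$ in $u_\lambda(t)$, $p_\lambda(t)$ and $D_\lambda$. Set $\xi=(\nabla^2f(x)-A)v$. Then \eqref{WIN} gives
\begin{equation}\label{E:frozen}
\dot g=Av+\xi,\qquad\dot v=-g-D_Av-\beta\xi.
\end{equation}
The scalar homogeneous system has the solutions $(p,-u)$ and $(\lambda u,\dot u)$, which start from $(1,0)$ and $(0,1)$. Variation of constants yields
\begin{equation}\label{E:duhamel}
\begin{aligned}
g(t)&=P(t)g_0+\int_0^t(\dot U+\alpha U)(s)\,\xi(t-s)\,ds,\\
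v(t)&=-U(t)g_0-\int_0^t(U+\beta\dot U)(s)\,\xi(t-s)\,ds.
\end{aligned}
\end{equation}
We shall also use the inequality
\begin{equation}\label{E:peak}
\|a+d\|^2\le2\big(\|a\|^2-\inner ad\big)+5\|d\|^2,
\end{equation}
whose two sides differ by $\|a-2d\|^2$.

\subsection{An estimation for the restarting time}

A sum of oscillating modes may keep increasing after each of them has peaked. To control this effect, we use a single weight that works for all modes and all dampings. Test functions of this kind are classical in extremal problems for band-limited functions \cite{Logan}.

\begin{lemma}\label{L:weight}
Let $\tau>0$ and $b=2\pi/\tau$. If $\lambda\tau^2\ge16$, then
\[
\int_0^\tau\sin(bt)\,u_\lambda(t)^2dt\ge\frac{b\,u_\lambda(\tau)^2}{4\lambda+2D_\lambda^2}.
\]
On the other hand, $\int_0^\tau\sin(bt)Y(t)\,dt\le0$ for every nondecreasing function $Y$.
\end{lemma}

\begin{proof}
The function $y=u^2$ solves $y'''+3Dy''+(4\lambda+2D^2)y'+4\lambda Dy=0$, with $y(0)=0$. Let $\phi(t)=1-\cos(bt)$. Both $\phi$ and $\phi'$ vanish at $0$ and $\tau$, and $\phi''=b^2(1-\phi)$. Multiplying the equation by $\phi$ and integrating by parts, we get
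\[
-(4\lambda+2D^2-b^2)\int_0^\tau\phi y'=b^2y(\tau)+D\int_0^\tau\big(3b^2+(4\lambda-3b^2)\phi\big)y.
\]
The last integrand is nonnegative, because $0\le\phi\le2$ and $3b^2\le8\lambda$. Since $-\int_0^\tau\phi y'=b\int_0^\tau\sin(bt)y$, the first claim follows. For the second one, compare $Y(t)$ with $Y(t+\tau/2)$.
\end{proof}

\subsection{Gradient decrease}

\begin{lemma}\label{L:spectral}
Let $\omega$ be a probability measure on $[\mu,L]$, and set $Y(t)=\int u_\lambda(t)^2d\omega(\lambda)$. If $T>0$, $Y'\ge0$ on $[0,T]$ and $Y'(T)=0$, then
\[
T<4/\sqrt\mu\qquad\text{and}\qquad\int p_\lambda(T)^2d\omega(\lambda)<e^{-KT}.
\]
\end{lemma}

\begin{proof}
Let $\tau=4/\sqrt\mu$. If $T\ge\tau$, then $Y(\tau)>0$. Integrating the first inequality of Lemma \ref{L:weight} with respect to $\omega$ then contradicts the second one. Hence $T<\tau$.

The hypotheses imply that $Y''(T)\le0$, that is, $\int(\dot u^2-Du\dot u-\lambda u^2)\,d\omega\le0$ at time $T$. Write $\Pi=\int p(T)^2d\omega$ and $\Theta=1/(10K)$. We have $T\le4\Theta$, and $D_\lambda\le\Theta\lambda$ for $\lambda\ge\mu$. Using \eqref{E:peak} with $a=\dot u$ and $d=Du$, and then Lemma \ref{L:scalar}(i), we obtain
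\[
\Pi\le\int(2\lambda+5D^2)u^2d\omega\le\frac{8\Theta}T\int\lambda u^2\Big(1+\frac23DT\Big)d\omega\le\frac{8\Theta}T(1-\Pi).
\]
Thus $\Pi\le(1+s)^{-1}$, where $s=T/(8\Theta)\in(0,\frac12]$. By concavity, $\ln(1+s)\ge2\ln(\frac32)s>\frac45s=KT$.
\end{proof}

\begin{proposition}\label{P:local}
There is $\Delta_*>0$ for which \eqref{E:local} holds.
\end{proposition}

\begin{proof}
Otherwise, the inequality in \eqref{E:local} fails along a sequence of nonzero initial points $z^{(n)}$ with $f(z^{(n)})\to0$. Let $T_n$ be their restart times, and write $G_n=\|\nabla f(z^{(n)})\|$. Take $A=\nabla^2f(0)$, and let $\omega_n$ be the spectral measure of $A$ associated with the unit vector $\nabla f(z^{(n)})/G_n$. Passing to a subsequence, we may assume that $T_n\to T\in[\tau_*,\tau^*]$, and that $\omega_n$ converges weakly to a probability measure $\omega$ on $[\mu,L]$.

By \eqref{PL}, \eqref{QG} and \eqref{E:energy}, the $n$-th cycle satisfies $\|x\|\le G_n/\mu\to0$ and $\|v\|\le G_n/\sqrt\mu$. The continuity of $\nabla^2f$ at $0$ gives $\xi=o(G_n)$, uniformly on $[0,T_n]$. By \eqref{E:duhamel} and \eqref{E:frozen}, the functions $g$, $v$ and $\dot v$ differ from $Pg_0$, $-Ug_0$ and $-\dot Ug_0$ by $o(G_n)$. Therefore, uniformly on $[0,T_n]$,
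\[
\frac{\inner v{\dot v}}{G_n^2}=\int u\dot u\,d\omega_n+o(1),\qquad\frac{\|g\|^2}{G_n^2}=\int p^2d\omega_n+o(1).
\]
Now, $\inner v{\dot v}$ is nonnegative on $[0,T_n]$ and vanishes at $T_n$, and the integrands are jointly continuous in $(\lambda,t)$. Hence $\omega$ and $T$ satisfy the hypotheses of Lemma \ref{L:spectral}, while $\int p(T)^2d\omega\ge e^{-KT}$. This is a contradiction.
\end{proof}

Away from the minimizer, we freeze the Hessian at the {\it end} of the cycle. The error $\xi(T-s)$ then vanishes at $s=0$, which compensates for the singular term in Lemma \ref{L:scalar}(ii).

\begin{proof}[Proof of Theorem \ref{T:newton}]
Take $A=\nabla^2f(z^+)$. Since $\|v\|\le\sigma$ on $[0,T]$, we have $\|\xi(T-s)\|\le M\sigma^2s$. Write
\[
G=\|g_0\|,\qquad\Pi=\|P(T)g_0\|\le G,\qquad X=\frac{G-\Pi}\rho,\qquad E=M\sigma^2T(T+\beta),
\]
and $B=A^{1/2}+\beta A$. From \eqref{E:duhamel} and Lemma \ref{L:scalar}(ii), we get
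\begin{equation}\label{E:errors}
\big|\|g(T)\|-\Pi\big|\le\frac{\rho E}2,\qquad\sigma\le T(G+E),\qquad\|Bv(T)\|\le\|BU(T)g_0\|+10E.
\end{equation}
Moreover, $(\sqrt\lambda+\beta\lambda)^2\le2\lambda(1+\beta D)\le\frac3\rho\lambda(1+\frac23DT)$, so Lemma \ref{L:scalar}(i) gives
\begin{equation}\label{E:BU}
\|BU(T)g_0\|^2\le\frac3\rho(G^2-\Pi^2)\le6GX.
\end{equation}

We now use the restart condition. The function
\[
\psi=-\inner gv-\inner{D_Av}v=\inner v{\dot v}+\beta\inner\xi v
\]
is of class $\mathcal C^1$, vanishes at $T$, and satisfies $\psi(T-s)\ge-\beta M\sigma^3s$. Hence $\psi'(T)\le\beta M\sigma^3\le E(G+E)$. At time $T$, we have $-g=\dot v+D_Av$, and so
\[
\psi'(T)=\|\dot v\|^2-\inner{\dot v}{D_Av}-\inner{Av}v.
\]
By \eqref{E:peak}, it follows that $\|g\|^2\le2\inner{Av}v+5\|D_Av\|^2+2E(G+E)$ at time $T$. Since $\inner{Av}v\le\|Bv\|^2$ and $\|D_Av\|\le\alpha\sigma+\|Bv\|$, we deduce that
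\[
\|g(T)\|\le4\|Bv(T)\|+3\alpha\sigma+\frac{G+E}4+2E.
\]
Combining this with \eqref{E:errors}, \eqref{E:BU} and $4\sqrt{6GX}\le G/4+96X$, we obtain
\[
G-X\le\Pi\le\frac G2+96X+3\alpha\sigma+43E.
\]
Thus $X\ge G/200-\alpha\sigma/30-E/2$. It remains to note that $\|g(T)\|\le G-\rho X+\rho E/2$ and $\rho E=M(T\sigma)^2$.
\end{proof}

\subsection{Length of the transient}

A cycle either contracts the gradient or decreases the function value substantially. The next lemma adds up both effects, and will be used again for the algorithm.

\begin{lemma}\label{L:count}
Let $\nu\in(0,1]$, $m\ge0$, $F_0\ge\dots\ge F_N>0$, and let $G_i>0$ satisfy $2\mu F_i\le G_i^2\le2LF_i$. Set $\delta_i=1-F_{i+1}/F_i$ and $m_i=m(F_i/F_0)^{\nu/2}$. Suppose that, with universal constants $c\le\frac12$ and $C$,
\begin{equation}\label{E:hyp}
G_{i+1}\le\big(1-c+C\delta_i+Cm_i\delta_i^{1+\nu}\big)G_i
\end{equation}
for all $i<N$, with at most $J$ exceptions. Then
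\[
\sum_{i<N}\sqrt{\delta_i}\le C\Big(\ln\frac{F_0}{F_N}+(J+1)\ln(2\kappa)+\frac1\nu m^{\frac1{2+2\nu}}\Big).
\]
\end{lemma}

\begin{proof}
Write $q=1/(1+\nu)$, $\Lambda_i=\ln(F_i/F_{i+1})\ge\delta_i$ and $\ell_i=\ln(G_i/\sqrt{2\mu F_i})\in[0,\frac12\ln\kappa]$. Taking logarithms in \eqref{E:hyp}, and using $\ln(1+y)\le y^q/q$, we get
\[
c\le\ell_i-\ell_{i+1}+C\Lambda_i+Cm_i^q\delta_i.
\]
For the exceptional indices, this holds after adding $\ln(2\kappa)$ to the right-hand side. Divide by $w_i=1+m_i^{q/2}$ and sum. Since $1/w_i$ is nondecreasing and at most $1$, summation by parts gives $\sum(\ell_i-\ell_{i+1})/w_i\le\frac12\ln\kappa$. Therefore,
\[
c\sum_{i<N}\frac1{w_i}\le(J+1)\ln(2\kappa)+C\ln\frac{F_0}{F_N}+C\sum_{i<N}m_i^{q/2}\delta_i.
\]
With $a=\nu q/4\in[\nu/8,1/8]$, the last sum is at most $m^{q/2}\int_0^1s^{a-1}ds\le8m^{q/2}/\nu$. We conclude by summing $2\sqrt{\delta_i}\le1/w_i+w_i\delta_i$.
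\end{proof}

\begin{proof}[Proof of Theorem \ref{T:explicit}]
Dividing $f$ by $\mu$ and rescaling time, we assume that $\gamma=\mu=1$. Then $L=\kappa$, $\alpha\le1$ and $\beta\le\kappa^{-1/2}$, while $m$ is unchanged. We first consider one cycle, starting from any $z\ne0$, and write $R=\sqrt{2f(z)}$ and $\delta=1-f(z^+)/f(z)$. Since $\beta/15\le\tau_*<1$, Lemma \ref{L:basic} and \eqref{PL} give
\begin{equation}\label{E:facts}
\rho\ge\frac1{16},\qquad\beta\|g_0\|\le20\sigma,\qquad\sigma\le\sqrt\delta R,\qquad R\le\|g_0\|.
\end{equation}

{\it Step 1: decrease of the function values.} Let $h=\inner vx+\beta(\inner gx-f(x))$. Then $\dot h=\|v\|^2-\alpha\inner vx-\inner gx$, and $\inner gx\ge f(x)$ by convexity. Take $0\le s<t\le T$. On $[s,t]$, we have $\|x\|\le r:=\sqrt{2f(x(s))}$ and $\|v\|\le\varsigma:=\|v(t)\|$. Integration gives
\begin{equation}\label{E:virial}
(t-s)f(x(t))\le2\varsigma r+\beta\|g(s)\|r+(t-s)(\varsigma^2+\varsigma r).
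\end{equation}
For $s=0$ and $t=\min\{T,1\}$, this and \eqref{E:facts} yield $t(1-\delta)\le48\sqrt\delta$. Hence
\begin{equation}\label{E:short}
\min\{T,1\}\le49\sqrt\delta.
\end{equation}
Next, take $t=s+8\le T$, and suppose that $f(x(t))>f(x(s))/2$. Since $\beta\|g(s)\|\le r$ by \eqref{QG}, inequality \eqref{E:virial} gives $r^2<10\varsigma r+8\varsigma^2$, so $\varsigma>r/11$. Then \eqref{E:energy} forces $T-t\le61/\alpha$. In other words, $f$ is halved on every interval of length $8$ that ends before $T-61/\alpha$. Consequently,
\begin{equation}\label{E:long}
t\le\frac{69}\alpha+12\ln\frac{f(z)}{f(x(t))}\qquad\text{for all }t\in[0,T].
\end{equation}

{\it Step 2: if $T\ge4$, then $MR>1/(5000\kappa)$.} Suppose that $T\ge4$ and $MR\le1/(5000\kappa)$. Take $A=\nabla^2f(0)$, $\varsigma=\|v(4)\|$ and $Y=\|Ug_0\|^2$. On $[0,4]$, we have $\|\xi\|\le MR\varsigma$, so \eqref{E:duhamel} gives $\|v+Ug_0\|\le12MR\varsigma$. Thus $|Y-\|v\|^2|\le36MR\varsigma^2$ and $Y(4)\ge\varsigma^2/4$. Since $4\lambda+2D_\lambda^2\le12\kappa$ on $[1,\kappa]$, Lemma \ref{L:weight} leads to the contradiction
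\[
0\ge\int_0^4\sin\Big(\frac{\pi t}2\Big)\|v(t)\|^2dt\ge\Big(\frac\pi{96\kappa}-144MR\Big)\varsigma^2>0.
\]

{\it Step 3: summation.} Along the restarted trajectory, set $F_i=f(z_i)$ and $G_i=\|\nabla f(z_i)\|$, and use the notation of Lemma \ref{L:count} with $\nu=1$. Call a cycle {\it long} if $T(z_i)\ge4$. By \eqref{E:short} and Step 2, a long cycle has $\delta_i\ge49^{-2}$ and $m_i>1/(5000\kappa)$. Hence there are at most $J\le C\ln(2\kappa+m)$ long cycles. The other cycles satisfy $T(z_i)\le196\sqrt{\delta_i}$. For them, Theorem \ref{T:newton} and \eqref{E:facts} give
\[
\frac{G_{i+1}}{G_i}\le1-\frac\rho{200}+\frac{\rho\sqrt{\delta_i}}{30}+196^2m_i\delta_i^2\le1-\frac1{6400}+\frac{\delta_i}9+196^2m_i\delta_i^2,
\]
which is \eqref{E:hyp}.

Suppose that $f(\mathbf x_z(t))>\varepsilon F_0$, with $t\in[S_N,S_{N+1})$. By Lemma \ref{L:count}, the short cycles completed by time $t$ last at most $C\big(\ln\frac1\varepsilon+(J+1)\ln(2\kappa)+m^{1/4}\big)$ in total. By \eqref{E:long}, the completed long cycles and the interval $[S_N,t]$ last at most $69(J+1)/\alpha+12\ln\frac1\varepsilon$. Adding both bounds gives the result.
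\end{proof}

\subsection{Optimality of the exponent}

\begin{proof}[Proof of Proposition \ref{P:optimal}]
Normalize $\gamma=\mu=1$ as above. Then $\mathbf x(t)$ is the function $q_t(\lambda)=\prod_ip_\lambda(t_i)$, where the $t_i$ are the lengths of the pieces into which the restarts divide $[0,t]$.

If $\alpha+\beta\ge3$, then $D_\lambda^2>4\lambda$ on $[1,2]$. With the notation of Lemma \ref{L:scalar}, $p(s)=e^{-r_1s}+r_1u(s)\ge e^{-r_1s}$, where $r_1\le2\lambda/D_\lambda\le40K$. Hence $q_t\ge e^{-40Kt}$.

If $\alpha+\beta<3$, then $K\ge1/30$. The function $q_t$ is entire, and $q_t(0)=1$. For complex $\lambda$ with $|\lambda|\le3$, Gr\"onwall's inequality, applied to $\ddot p+D\dot p+\lambda p=0$, gives $|p(s)|+|\dot p(s)|\le e^{10s}$. So $|q_t|\le e^{10t}$ on that disc. Let $a=\max_{[1,2]}|q_t|$, and let $\vartheta\in(0,1)$ be the harmonic measure at $0$ of the slit $[1,2]$ in the disc. The two-constants theorem \cite{Ransford} gives $1=|q_t(0)|\le a^\vartheta e^{10(1-\vartheta)t}$, whence $a\ge e^{-10t/\vartheta}$. By Cauchy's estimate, $|q_t'|\le e^{10t}$ on $[1,2]$. Thus $|q_t|\ge a/2$ on a subinterval of length $ae^{-10t}/2$, and $\int_1^2q_t^2\ge a^3e^{-10t}/8\ge ce^{-CKt}$.
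\end{proof}

\section{An Accelerated Algorithm with Speed Restart}\label{S:algo}

The term $1/\alpha$ in Theorem \ref{T:explicit} accounts for long cycles far from the minimizer. A vanishing viscosity excludes them, so we state the discrete result for Nesterov's method.

\medskip
\noindent\textbf{One cycle.} Given $z$, set $x_{-1}=x_0=z$, and compute, for $k\ge0$,
\begin{equation}\label{E:algo}
y_k=x_k+\theta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\frac1L\nabla f(y_k),\qquad\theta_k=\frac k{k+3}.
\end{equation}
At the first $n\ge1$ such that $\|x_{n+1}-x_n\|\le\|x_n-x_{n-1}\|$, discard $x_{n+1}$, and start a new cycle from $z^+=x_n$.

\medskip
The cycle costs $n+1$ gradient evaluations, and $L$ is the only parameter. This is the scheme of \cite{SBC}, except that the momentum index is shifted by one, no minimal cycle length is imposed, and the slower step is discarded. We do not analyze the constant-coefficient algorithm proposed in \cite{GMP}.

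\begin{theorem}\label{T:algo}
Let $f$ satisfy the assumptions of Section \ref{S:scheme}. For $\varepsilon\in(0,1)$, let $N_\varepsilon$ be the number of gradient evaluations needed to produce, from $z$, a restart point $z'$ with $f(z')-f^*\le\varepsilon(f(z)-f^*)$.
\begin{enumerate}
\item[(i)] There is $N_0$, depending on $f$ and $z$ but not on $\varepsilon$, such that $N_\varepsilon\le N_0+C\sqrt\kappa\ln(1/\varepsilon)$.
\item[(ii)] Suppose that $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\nu$ for all $x,y$, with $\nu\in(0,1]$. Set $R=\sqrt{2(f(z)-f^*)/\mu}$. Then
\[
N_\varepsilon\le C\sqrt\kappa\left(\ln\frac{2\kappa}\varepsilon+\frac1\nu\Big(\frac{MR^\nu}\mu\Big)^{\frac1{2+2\nu}}\right).
\]
\end{enumerate}
\end{theorem}

As $\varepsilon\to0$, the leading term has the order of the classical lower bound for first-order methods on ill-conditioned problems, which holds already for quadratic functions \cite{N04}.

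For the proof, we normalize $L=1$ and $\mu=1/\kappa$, and keep the reduction given by Lemma \ref{L:affine}. For a cycle starting at $z\ne0$, write $v_k=x_k-x_{k-1}$, $g_k=\nabla f(y_k)$, $\sigma=\|v_n\|$ and $\delta=1-f(z^+)/f(z)$. Then
\begin{equation}\label{E:rec}
v_{k+1}=\theta_kv_k-g_k\quad(k\ge0),\qquad y_k-y_{k-1}=\theta_kv_k-g_{k-1}\quad(k\ge1).
\end{equation}

\begin{lemma}\label{L:length}
The cycle is finite, $\sigma^2\le2\delta f(z)$ and $n\le144\sqrt{\kappa\delta}$.
\end{lemma}

\begin{proof}
Let $n\ge1$ be any index with $\|v_0\|<\dots<\|v_n\|=\sigma$. We use the standard inequality \cite{BT}
\[
f(x_{k+1})+\tfrac12\|x_{k+1}-y\|^2\le f(y)+\tfrac12\|y_k-y\|^2\qquad\text{for all }y\in\Hs.
\]
With $y=x_k$, it shows that $f(x_k)+\frac12\|v_k\|^2$ is nonincreasing. Hence $f(x_0)\ge\dots\ge f(x_n)$ and $\sigma^2\le2(f(z)-f(x_n))$.

Now let $w$ satisfy $f(w)\le f(x_n)$. Set $t_k=(k+3)/2$ and $\zeta_k=x_k+\frac k2v_k$, and take $y=(1-1/t_k)x_k+w/t_k$. We have $t_k(y_k-y)=\zeta_k-w$, $t_k(x_{k+1}-y)=\zeta_{k+1}-w$ and $t_k(t_k-1)\le t_{k-1}^2$. Multiplying by $t_k^2$ and using convexity, we obtain by induction that
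\begin{equation}\label{E:lyap}
t_{k-1}^2\big(f(x_k)-f(w)\big)+\tfrac12\|\zeta_k-w\|^2\le f(z)-f(w)+\tfrac12\|z-w\|^2,\qquad0\le k\le n.
\end{equation}

For $w=0$, the right-hand side is at most $\|z\|^2$, so $\|\zeta_k\|\le\sqrt2\|z\|$. The same bound holds for $x_k$, which is a convex combination of $x_{k-1}$ and $\zeta_k$. Hence $n\sigma\le6\|z\|$. Let $k=\lfloor6\sqrt\kappa\rfloor$. If $n\ge k$, then \eqref{QG} and \eqref{E:lyap} give $\|x_k\|^2\le8\kappa\|z\|^2/(k+2)^2\le\|z\|^2/4$. Thus $k\sigma\ge\|z\|/2$, and $n\le12k$. In all cases $n\le72\sqrt\kappa$, so the cycle is finite.

Finally, let $n$ be the restart index, and take $w=(1-s)z$ with $s=\min\{1,n^2/(16\kappa)\}\ge n^2/(72^2\kappa)$. Then $f(z)-f(w)\ge sf(z)$ and $\frac12\|z-w\|^2\le s^2\kappa f(z)$. If $f(w)>f(x_n)$, then $\delta\ge s$. Otherwise, \eqref{E:lyap} and $t_{n-1}^2\ge\max\{2,n^2/4\}$ give $\delta\ge s/2-4\kappa s^2/n^2\ge s/4$. The bound for $n$ follows.
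\end{proof}

The next lemma is the discrete counterpart of Theorem \ref{T:newton}. Let $\Omega$ be the convex hull of $y_0,\dots,y_n$ and $x_n$. It contains $z$, and its diameter is at most $(n+1)\sigma\le2n\sigma$.

\begin{lemma}\label{L:dnewton}
With $\eta=\sup_{x,y\in\Omega}\|\nabla^2f(x)-\nabla^2f(y)\|$, we have
\[
\|\nabla f(z^+)\|\le\frac{49}{50}\|\nabla f(z)\|+3n\sigma\eta.
\]
\end{lemma}

\begin{proof}
Let $H_k$ be the average of $\nabla^2f$ on the segment $[y_{k-1},y_k]$, and set $A=H_n$, so that $0\preceq A\preceq I$. By \eqref{E:rec}, $g_k-g_{k-1}=H_k(\theta_kv_k-g_{k-1})$ and $\|g_{k-1}\|\le2\sigma$ for $1\le k\le n$.

We first use the restart condition $\|v_{n\pm1}\|\le\sigma$. With $\chi=\sigma^2-\inner{v_{n-1}}{v_n}\ge0$, it gives
\[
\|g_{n-1}\|^2\le(1-\theta_{n-1})^2\sigma^2+2\theta_{n-1}\chi,\qquad
\inner{g_n-g_{n-1}}{v_n}\ge(\theta_n-\theta_{n-1})\sigma^2+\theta_{n-1}\chi.
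\]
Since $\theta_n-\theta_{n-1}\ge\frac14(1-\theta_{n-1})^2$, writing $X^2=\inner{Av_n}{v_n}$ with $X\ge0$, we get
\[
\tfrac14\|g_{n-1}\|^2\le\inner{A(\theta_nv_n-g_{n-1})}{v_n}\le X^2+\|g_{n-1}\|X.
\]
Hence $\|g_{n-1}\|^2\le24X^2$. Consider the seminorm given by $|(g,v)|^2=\inner{(I-A)g}g+\inner{Av}v$. What we have just proved implies that
\begin{equation}\label{E:dpeak}
\|(I-A)g_{n-1}\|^2\le\inner{(I-A)g_{n-1}}{g_{n-1}}\le\tfrac{24}{25}\,|(g_{n-1},v_n)|^2.
\end{equation}

Next, we follow this seminorm along the cycle. For $1\le k<n$, we have
\[
(g_k,v_{k+1})=\Phi_k(g_{k-1},v_k)+(\xi_k,-\xi_k),\qquad\Phi_k(g,v)=\big((I-A)g+\theta_kAv,\ (I-A)(\theta_kv-g)\big),
\]
where $\xi_k=(H_k-A)(\theta_kv_k-g_{k-1})$ has norm at most $3\sigma\eta$. When expanding, the cross terms cancel, and
\[
|\Phi_k(g,v)|^2=\|(I-A)g\|^2+\theta_k^2\inner{A(I-A)v}v\le|(g,v)|^2.
\]
Since $|(\xi,-\xi)|=\|\xi\|$ and $v_1=-g_0$, we obtain $|(g_{n-1},v_n)|\le\|g_0\|+3(n-1)\sigma\eta$. Finally, $z^+=y_{n-1}-g_{n-1}$, so $\nabla f(z^+)$ differs from $(I-A)g_{n-1}$ by at most $2\sigma\eta$. The result follows from \eqref{E:dpeak}.
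\end{proof}

\begin{proof}[Proof of Theorem \ref{T:algo}]
Let $z_i$ be the restart points, and add the index $i$ to the quantities associated with the cycle from $z_i$. We only need to consider cycles with $z_i\ne0$. Set $F_i=f(z_i)$, $R_i=\sqrt{2F_i/\mu}$ and $G_i=\|\nabla f(z_i)\|\ge\mu R_i$. Lemma \ref{L:length} gives $n_i\sigma_i\le144\delta_iR_i$, and so Lemma \ref{L:dnewton} yields
\begin{equation}\label{E:final}
G_{i+1}\le\Big(\frac{49}{50}+432\,\frac{\delta_i\eta_i}\mu\Big)G_i.
\end{equation}
The $i$-th cycle costs at most $2n_i\le288\sqrt{\kappa\delta_i}$ gradient evaluations. Also, $\delta_i\ge1/(144^2\kappa)$, whence $R_i\to0$.

(i) The set $\Omega_i$ lies in the ball of radius $289R_i$ about $0$, so $\eta_i\to0$. By \eqref{E:final}, $G_{i+1}\le\frac{99}{100}G_i$ from some index on. Each cycle costs at most $288\sqrt\kappa$ evaluations, and we conclude by \eqref{PL}.

(ii) Here $\eta_i\le M(288\delta_iR_i)^\nu$, so \eqref{E:final} implies \eqref{E:hyp}, with $m=MR^\nu/\mu$ and no exceptions. Let $N$ be the last index with $F_N>\varepsilon F_0$. Then $N_\varepsilon\le288\sqrt\kappa\,\big(1+\sum_{i<N}\sqrt{\delta_i}\big)$, and Lemma \ref{L:count} completes the proof.
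\end{proof}

\end{document}
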